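\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}_{\Omega}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ah}{\widehat{\alpha}}
\newcommand{\dx}{\,\mathrm{d}x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for the\\ Finite Element Operator Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Finite Element Operator Network (FEONet) of Lee, Ko and Hong solves parametric elliptic equations by training a neural network on the Galerkin residual at random parameters. Their main theorem says that, if the Rademacher complexity of each loss class tends to zero, the prediction converges almost surely to the finite element solution as first the sample and then the network grow. We give a short, self-contained proof under the same hypotheses. A one-line identity bounds the population loss of every network by its loss on a block of fixed length, up to a remainder that does not depend on the network. Averaging over blocks then reduces the theorem to the strong law of large numbers for bounded real random variables. No concentration inequality, martingale or uniform law of large numbers is used.
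\end{abstract}

\section{Introduction}
In many applications a partial differential equation (PDE) has to be solved for a large number of forcing terms. The finite element method does this reliably, at the price of one algebraic solve per input. Operator networks such as DeepONet \cite{DON} learn the map from inputs to solutions instead, but they are usually trained on solutions computed beforehand. The Finite Element Operator Network (FEONet) of Lee, Ko and Hong \cite{LKH} needs no such solutions. It outputs finite element coefficients and is trained to make their Galerkin residual small.

The main theoretical result of \cite{LKH}, Theorem 2.9 in the arXiv version, is the almost sure convergence of this prediction on a fixed mesh. Its proof follows the analysis of Legendre--Galerkin networks by Ko, Yun and Hong \cite{KYH}, which is close to the residual minimization framework of Shin, Zhang and Karniadakis \cite{SZK}. Later papers treat non-self-adjoint equations and the dependence on the mesh \cite{HKL}, and sparse architectures \cite{KKS}.

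Most of the work in the proof of \cite{LKH} lies in a quoted uniform deviation bound \cite[Theorem 4.10]{Wain}. That bound rests on symmetrization and on the bounded differences inequality, and so on exponential estimates for martingales. The other standard routes to almost sure uniform convergence use reverse submartingales \cite[Section 2.4]{VW} or the subadditive ergodic theorem \cite{Steele}.

In this paper we show that these tools can be dispensed with. We use the complexity hypothesis at a \emph{fixed} length $k$, unrelated to the sample size. Given $k$ points, toss a fair coin for each one, and either keep the point with sign $-1$ or redraw it with sign $+1$. The expected signed loss is exactly half the difference between the population loss and the loss on the given points. This yields an inequality that holds for all networks and all blocks of $k$ points. We cut the sample into such blocks and average. Since the loss is nonnegative, the leftover points need no estimate, and only two ordinary averages of independent random variables remain.

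The individual devices have precedents. The coin toss is a form of Rademacher symmetrization \cite{GZ}. It corresponds to the supersample of Steinke and Zakynthinou \cite{SZ}, and an averaged form of the identity is Lemma 4.1 of Wang and Mao \cite{WM}. Cutting into blocks is the easy half of the argument for subadditive processes \cite{King}, whose relevance to empirical discrepancies was shown by Steele \cite{Steele}. The approximation step follows \cite[Theorem 2.2]{KYH}, and bounding the error by the residual is standard, as in \cite[Theorem 3.4]{SZK}. Our contribution is to combine these devices into an elementary proof, and each of them is proved here in the form needed.

Section \ref{sec:feonet} describes the method and states the results. Section \ref{sec:disc} compares the proof with earlier ones and discusses the iterated limit, and Section \ref{sec:concl} concludes. The whole proof is in Appendix \ref{app:proof}. Appendix \ref{app:ex} contains an example on which the proof does not depend.

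\section{Finite element operator network (FEONet)}\label{sec:feonet}
We first recall the setting of \cite{LKH}, and then state the convergence theorem together with the steps leading to it.

\subsection{Model description}
On a bounded triangulated domain $D\subset\R^d$, consider
\[
-\operatorname{div}(\boldsymbol{a}\nabla u)+cu=f(\cdot\,;\omega)\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\]
with $\boldsymbol{a}$ uniformly elliptic and $c\ge0$. The parameter $\omega$ ranges over a compact subset $\Omega$ of a Euclidean space, equipped with a Borel probability measure $\PP$, and
\begin{equation}\label{eq:f}
f\in C(\Omega;L^1(D)).
\end{equation}
Fix $h>0$ and a conforming finite element space $V_h\subset H^1_0(D)$ with nodal basis $\phi_1,\dots,\phi_N$. Put
\[
A_{ij}=\int_D(\boldsymbol{a}\nabla\phi_j\cdot\nabla\phi_i+c\,\phi_j\phi_i)\dx,\qquad F_i(\omega)=\int_Df(x;\omega)\phi_i(x)\dx .
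\]
Ellipticity gives $z^{T}Az>0$ for $z\ne0$, so $A$ is invertible. The finite element solution is
\[
u_h(x;\omega)=\sum_{i=1}^N\alpha^*_i(\omega)\phi_i(x),\qquad \alpha^*=A^{-1}F.
\]
The $\phi_i$ are bounded, so $F$ and $\alpha^*$ are continuous by \eqref{eq:f}.

Let $\omega_1,\omega_2,\dots$ be independent with law $\PP$. For $\alpha\in C(\Omega;\R^N)$, the pointwise, population and empirical losses are
\[
g_\alpha(\omega)=|A\alpha(\omega)-F(\omega)|^2,\qquad
\LL(\alpha)=\int_\Omega g_\alpha\,\mathrm{d}\PP,\qquad
\LL^M(\alpha)=\frac1M\sum_{m=1}^Mg_\alpha(\omega_m).
\]
FEONet minimizes $\LL^M$ over a class of networks. We omit the normalizing factor $|\Omega|$ that multiplies $\LL^M$ in \cite{LKH}, since it does not affect the minimizers.

\subsection{Convergence analysis of FEONet}

\paragraph{Analytic framework}
Let $\NN_1^*\subset\NN_2^*\subset\cdots$ be the classes of $\R^N$-valued feed-forward networks given by a sequence of architectures with a continuous activation. As in \cite{LKH}, the architectures are taken to have the universal approximation property
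\begin{equation}\label{eq:UA}
\lim_{n\to\infty}\ \inf_{\gamma\in\NN_n^*}\|\gamma-\psi\|_{C(\Omega)}=0\qquad\text{for all }\psi\in C(\Omega;\R^N).
\end{equation}
For example, \eqref{eq:UA} holds for one hidden layer of width $n$ and any continuous nonpolynomial activation \cite{LLPS}.

Fix $C_\alpha>\sup_\Omega|\alpha^*|$ and a homeomorphism $\rho:\R\to(-C_\alpha,C_\alpha)$, applied to vectors componentwise. This is the rescaled output activation written $h\circ\sigma^*$ in \cite{LKH}; a typical choice is $C_\alpha\tanh$. The trial class is
\[
\NN_n=\{\rho\circ\gamma:\gamma\in\NN_n^*\}.
\]
Let $\ah(n,M)$ be any minimizer of $\LL^M$ over $\NN_n$. Its existence is assumed, as in \cite{LKH}; see also Remark \ref{rem:ext}. The FEONet prediction is
\[
u_{h,n,M}(x;\omega)=\sum_{i=1}^N\ah(n,M)_i(\omega)\,\phi_i(x).
\]

\paragraph{Approximation error}
We measure the quality of $\NN_n$ by the number
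\[
\delta_n=\inf_{\alpha\in\NN_n}\LL(\alpha).
\]
The infimum need not be attained. The following lemma is proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
We have $\delta_n\to0$ as $n\to\infty$.
\end{lemma}

\paragraph{Generalization error}
The hypothesis of the main theorem concerns the loss class $\GG_n=\{g_\alpha:\alpha\in\NN_n\}$.

\begin{definition}
For $\epsilon\in\{-1,1\}^k$ and $y\in\Omega^k$, let
\[
S(\epsilon,y)=\sup_{\alpha\in\NN_n}\bigg|\frac1k\sum_{i=1}^k\epsilon_i\,g_\alpha(y_i)\bigg|.
\]
The \emph{Rademacher complexity} of $\GG_n$ is $R_k(\GG_n)=\E\,S(\varepsilon,X)$, where $\varepsilon$ is uniform on $\{-1,1\}^k$ and $X$ is independent of $\varepsilon$ with law $\PP^{\otimes k}$.
\end{definition}

The function $S$ is bounded, because $\rho$ and $F$ are. It is Borel measurable, because a supremum of continuous functions is lower semicontinuous.

The next lemma is the key step. Its inequality has no exceptional set, so it applies equally to a network chosen after the points have been seen.

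\begin{lemma}\label{lem:block}
For all $n,k\in\mathbb{N}$ there is a bounded Borel function $Z:\Omega^k\to\R$ with $\int Z\,\mathrm{d}\PP^{\otimes k}=R_k(\GG_n)$ such that
\begin{equation}\label{eq:block}
\LL(\alpha)\le\frac1k\sum_{i=1}^kg_\alpha(y_i)+2Z(y)\qquad\text{for all }\alpha\in\NN_n\text{ and all }y\in\Omega^k.
\end{equation}
\end{lemma}

Averaging \eqref{eq:block} over consecutive blocks of the sample shows that training reaches the optimal loss in the limit. Both lemmas are proved in Appendix \ref{app:gen}.

\begin{lemma}\label{lem:gen}
Fix $n$ and suppose that $R_k(\GG_n)\to0$ as $k\to\infty$. Then, with probability $1$, every choice of minimizers satisfies $\lim_{M\to\infty}\LL(\ah(n,M))=\delta_n$.
\end{lemma}

\paragraph{Convergence of FEONet}
On the finite-dimensional space $V_h$ the residual controls every norm. This gives the main theorem of \cite{LKH}; see Appendix \ref{app:main}.

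\begin{theorem}\label{thm:main}
In the setting above, suppose that $R_M(\GG_n)\to0$ as $M\to\infty$ for every $n$. Fix $h>0$ and any $s$ with $V_h\subset H^s(D)$. Then, with probability $1$, every choice of minimizers satisfies
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ \limsup_{M\to\infty}\ \|u_h-u_{h,n,M}\|_{L^2(\Omega;H^s(D))}=0.
\end{equation}
\end{theorem}

In \cite{LKH} the inner limit is written as $\lim_{M\to\infty}$. That form follows from \eqref{eq:main} whenever the inner limits exist. Section \ref{sec:inner} explains why in general they must be read as upper limits.

\begin{remark}\label{rem:ext}
The proof uses only the invertibility of $A$, so it also covers non-self-adjoint problems with an invertible Galerkin matrix. Exact minimizers are not needed either. If $\LL^M(\ah(n,M))\le\inf_{\NN_n}\LL^M+\eta_{n,M}$ with $\eta_{n,M}\to0$ as $M\to\infty$, the last expression in \eqref{eq:avg} gains the term $M\eta_{n,M}/(qk)$, which tends to zero.
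\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with earlier proofs}
Table \ref{tab} lists the steps of the proof in \cite{LKH} and what replaces them. The main saving is in the first three rows. The supremum of $|\LL^M-\LL|$ over $\NN_n$ is a nonlinear function of the whole sample, which is why concentration, martingale or ergodic theorems are used to control it. That supremum never appears here. The only supremum is over $k$ points, and it sits inside the bounded random variable $Z$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.40\textwidth}p{0.31\textwidth}}
\toprule
Step & Proof in \cite{LKH}, with the results it quotes & Present proof\\
\midrule
Use of complexity & Ghost sample, sign symmetry, splitting of the supremum & The identity \eqref{eq:coin}\\[2pt]
Deviation bound & Bounded differences inequality, via Azuma--Hoeffding & Not needed\\[2pt]
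Almost sure limit & Choice of a threshold with summable tail probabilities & Strong law for bounded real variables\\[2pt]
Error splitting & Through a minimizer of $\LL$, assumed to exist & Not needed\\[2pt]
Residual to solution & Spectral bounds for symmetric $A$ and an expansion of the $L^2$ norm & Boundedness of one linear map on $\R^N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The inner limit}\label{sec:inner}
By Lemma \ref{lem:gen}, the error has a true limit as $M\to\infty$ if $V_h$ carries the equivalent norm $\|\sum_iz_i\phi_i\|=|Az|$. In a Sobolev norm this can fail, because training may alternate between networks with equal loss and different errors. Appendix \ref{app:ex} gives an example that satisfies all the hypotheses and in which, for $n=1$ and $s=0$, the inner limit almost surely does not exist. The argument of \cite{LKH} also estimates only the upper limit. Thus \eqref{eq:main} is the precise meaning of the iterated limit stated there.

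\section{Conclusions}\label{sec:concl}
The almost sure convergence of FEONet follows from one inequality on a block of fixed length and the scalar strong law of large numbers. The proof covers every Sobolev norm defined on $V_h$ and every choice of empirical minimizers. Like the original theorem, it concerns a fixed mesh and gives no rate. Concentration inequalities remain useful when exponential bounds at a finite sample size are wanted.

\appendix
\section{Proof of theoretical results}\label{app:proof}

\subsection{Approximation error}\label{app:approx}
\begin{proof}[Proof of Lemma \ref{lem:approx}]
The function $\rho^{-1}\circ\alpha^*$ is continuous on $\Omega$, so by \eqref{eq:UA} it is the uniform limit of some $\gamma_n\in\NN_n^*$. The networks $\rho\circ\gamma_n\in\NN_n$ are uniformly bounded and converge pointwise to $\alpha^*$. By bounded convergence, $0\le\delta_n\le\LL(\rho\circ\gamma_n)\to\LL(\alpha^*)=0$.
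\end{proof}

\subsection{Generalization error}\label{app:gen}
\begin{proof}[Proof of Lemma \ref{lem:block}]
Take $(\varepsilon,X)$ as in the definition of $R_k(\GG_n)$. For $y\in\Omega^k$, set
\[
\widetilde y_i=\begin{cases}X_i&\text{if }\varepsilon_i=1,\\ y_i&\text{if }\varepsilon_i=-1,\end{cases}
\qquad\qquad Z(y)=\E\,S(\varepsilon,\widetilde y).
\]
For every $\alpha\in\NN_n$,
\begin{equation}\label{eq:coin}
\LL(\alpha)-g_\alpha(y_i)=2\,\E\big[\varepsilon_i\,g_\alpha(\widetilde y_i)\big].
\end{equation}
The average of the right-hand side over $i$ is at most $2Z(y)$, which proves \eqref{eq:block}.

Now draw $y$ from $\PP^{\otimes k}$, independently of $(\varepsilon,X)$. For each value of $\varepsilon$, the coordinates of $\widetilde y$ are independent with law $\PP$. Hence $(\varepsilon,\widetilde y)$ has the same law as $(\varepsilon,X)$. By Fubini's theorem, the bounded function $Z$ is Borel and has mean $R_k(\GG_n)$.
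\end{proof}

We need the strong law only for bounded i.i.d.\ real variables, where it has the following classical proof. If $T_q$ is a sum of $q$ such variables, centered and bounded by $b$, expanding the fourth power gives $\E\,T_q^4\le3q^2b^4$. So $\sum_q(T_q/q)^4$ has finite expectation, and $T_q/q\to0$ almost surely.

\begin{proof}[Proof of Lemma \ref{lem:gen}]
Fix $k\in\mathbb{N}$ and $\beta\in\NN_n$. The variables $Z_j=Z(\omega_{(j-1)k+1},\dots,\omega_{jk})$ are bounded and i.i.d.\ with mean $R_k(\GG_n)$. For $M\ge k$, write $q=\lfloor M/k\rfloor$ and $\ah=\ah(n,M)$. Averaging \eqref{eq:block} over the first $q$ blocks gives
\begin{equation}\label{eq:avg}
\LL(\ah)\le\frac1{qk}\sum_{m=1}^{qk}g_{\ah}(\omega_m)+\frac2q\sum_{j=1}^qZ_j
\le\frac{M}{qk}\,\LL^M(\beta)+\frac2q\sum_{j=1}^qZ_j ,
\end{equation}
where the second step uses $g_{\ah}\ge0$ and $\LL^M(\ah)\le\LL^M(\beta)$. The last expression does not involve $\ah$, and $M/(qk)\to1$. By the strong law for the sequences $g_\beta(\omega_m)$ and $Z_j$, almost surely
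\[
\limsup_{M\to\infty}\LL(\ah(n,M))\le\LL(\beta)+2R_k(\GG_n).
\]
Let $k\to\infty$, and let $\beta$ run through a sequence with $\LL(\beta)\to\delta_n$. This involves only countably many null sets, so the upper limit is almost surely at most $\delta_n$. Finally, $\LL(\ah(n,M))\ge\delta_n$ by definition.
\end{proof}

\subsection{Convergence of FEONet}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The linear map $r\mapsto\sum_i(A^{-1}r)_i\phi_i$ from $\R^N$ to $H^s(D)$ has a finite norm $C$, independent of $n$ and $M$. It sends $F(\omega)-A\ah(n,M)(\omega)$ to $(u_h-u_{h,n,M})(\cdot\,;\omega)$. Therefore
\[
\|u_h-u_{h,n,M}\|^2_{L^2(\Omega;H^s(D))}\le C^2\,\LL(\ah(n,M)).
\]
By Lemma \ref{lem:gen}, with probability $1$ the right-hand side tends to $C^2\delta_n$ as $M\to\infty$, for all $n$ simultaneously. By Lemma \ref{lem:approx}, $\delta_n\to0$.
\end{proof}

\section{An example without an inner limit}\label{app:ex}
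Take $D=(0,3)$, $\boldsymbol{a}=1$, $c=6$, and the hat functions at the nodes $1$ and $2$. The mass matrix is $G=\frac16\left(\begin{smallmatrix}4&1\\1&4\end{smallmatrix}\right)$, and $A=6I$. Let $\PP$ be uniform on the standard basis $\Omega=\{e_1,e_2,e_3\}$ of $\R^3$, and put
\[
v_1=(1,0),\qquad v_2=\big(-\tfrac12,\tfrac{\sqrt3}2\big),\qquad v_3=\big(-\tfrac12,-\tfrac{\sqrt3}2\big).
\]
Let $f(\cdot\,;e_j)\in V_h$ have coefficient vector $6G^{-1}v_j$, so that $\alpha^*(e_j)=v_j$. Use ReLU networks with one hidden layer of width $n$, take $C_\alpha=4$, and let $\rho$ be the identity on $[-3,3]$.

If $b$ bounds the losses, grouping the signs by the value of $X_i$ and applying the Cauchy--Schwarz inequality gives $R_M(\GG_n)\le b\sqrt{3/M}$. For $n\ge2$ we have $\alpha^*\in\NN_n$, so minimizers exist.

For $n=1$, the value triples of networks in $\NN_1^*$ are exactly the collinear triples in $\R^2$. If $p_j$ is the sample frequency of $e_j$, then
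\[
\tfrac1{36}\,\LL^M(\alpha)=\sum_{j=1}^3p_j\,|\alpha(e_j)-v_j|^2 .
\]
If some $p_j$ vanishes, the minimum $0$ is attained. Otherwise, moving the vertex of least weight to the midpoint of the opposite side gives the value $\frac94\min_jp_j$. Any triple that does at least as well has $|\alpha(e_j)-v_j|\le\frac32$ for all $j$. It therefore lies in $[-3,3]^2$, where $\rho$ and $\rho^{-1}$ are the identity. So the problem is that of fitting a line by weighted orthogonal least squares. Its minimizers exist, and they project the $v_j$ onto a line through the weighted mean, directed along a top eigenvector of the weighted covariance matrix.

The sums $W_M=\sum_{m\le M}\alpha^*(\omega_m)$ form an irreducible, centered random walk with bounded steps on the planar lattice $\mathbb{Z}v_1+\mathbb{Z}v_2$. Such a walk almost surely visits every lattice point infinitely often \cite[Section 8]{Spitzer}. Suppose that $W_M=v_j$ and $M>1$. Then $e_j$ has been drawn exactly once more than each of the other two points. With $t=1/M$, the weighted mean is $tv_j$ and the covariance matrix is
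\[
\tfrac{1-t}{2}\,I+t(1-t)\,v_jv_j^{T}.
\]
The unique optimal line is thus $\R v_j$. The coefficient error is $0$ at $e_j$ and $\pm\frac{\sqrt3}2w_j$ at the other two points, where $w_j$ is a unit normal to $v_j$. Hence
\[
\|u_h-u_{h,1,M}\|^2_{L^2(\Omega;L^2(D))}=\tfrac12\,w_j^{T}Gw_j=
\begin{cases}\frac13&\text{if }j=1,\\[2pt] \frac13+\frac{\sqrt3}{24}&\text{if }j=2.\end{cases}
\]
Almost surely both values occur infinitely often, so the limit as $M\to\infty$ does not exist.

\end{document}
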